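# A time–space lower bound for monotone algorithms that solve Müller games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Müller games with $n$ positions can be decided by recursion, in factorial time and polynomial space, or by the dynamic programming of Liang, Khoussainov and Xiao, in time $O(3^n n)$ and exponential space. We show that no *monotone* algorithm has both advantages. A monotone algorithm reads the winning condition through membership tests, and never wrongly awards a position to Player 0 even if some tests wrongly return "no". Both methods above are monotone. We prove, with no complexity assumption, that for large $n$ and $\log^2 n\le k\le n/2$, a monotone algorithm with $\binom nk$ bits of memory needs time $(cn/k)^n$, where $c>0$ is an absolute constant. This is optimal up to the value of $c$. Monotone algorithms therefore need time $n^{n-o(n)}$ in polynomial space. With $1.08^n$ bits they need time $3.4^n$ for large $n$, and so cannot reach $O(3^n n)$. The proof is an adversary argument based on an entropy form of the Kruskal–Katona theorem.

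## 1 Introduction

Infinite games on finite graphs are a standard model of a controller interacting with its environment. Müller games are the most general such games in which the outcome depends only on the positions that recur.

**Definition 1.1.** An **arena** is a finite bipartite directed graph $\mathcal A=(V_0,V_1,E)$ without dead ends. The elements of $V=V_0\cup V_1$ are **positions**. A token moves along the edges, and Player $\sigma$ chooses the move when the token is in $V_\sigma$. The resulting infinite path is a **play**.

**Definition 1.2.** A **Müller game** $\mathcal G=(\mathcal A,\Omega)$ consists of an arena and a family $\Omega\subseteq 2^V$. Player 0 wins a play if the set of positions visited infinitely often lies in $\Omega$, and Player 1 wins all other plays. To **decide** $\mathcal G$ is to compute the positions from which Player 0 has a winning strategy.

Throughout, $n=|V|$ and logarithms are binary. We call Player 0 "she" and Player 1 "he".

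Liang, Khoussainov and Xiao [12] replaced the factorial running time of the classical recursion by $O(3^n n)$. Their algorithms record, for every subarena, whether Player 0 wins it from all positions. The gain in time thus costs a table with up to $2^n$ entries. We ask how far this table can be shrunk, and what happens to the running time as it shrinks.

We treat $\Omega$ as a read-only table that answers tests "$X\in\Omega$?". Its storage is not charged to the algorithm.

## 2 Background

### 2.1 Known algorithms and lower bounds

The recursive method goes back to McNaughton [15] and Zielonka [18]. The analysis in [13] gives it time $O(n!\,n|E|)$ and polynomial working space. The same paper improves the dynamic programming of [12] to time $O(2^n n|E|)$ with working space $O(2^n)$, and names this large space as a possible limitation. Di Stasio and Vardi [6] make a similar exchange for Rabin games by memoising Rabin's recursion. When $\Omega$ is given as a list, Müller games can also be decided in time polynomial in $n$ and $|\Omega|$ [8, 14].

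The hardness results in the area are of a different kind. Hunter and Dawar [9] prove PSPACE-completeness for succinct winning conditions. Calude et al. [2] and Casares et al. [3] prove lower bounds in the number of colours under the Exponential Time Hypothesis. These results do not distinguish exponential from factorial time in $n$ under a bound on space. Dziembowski, Jurdziński and Walukiewicz [7] prove a factorial lower bound on the memory of winning *strategies*. As in their example, each player in our arena chooses freely among the positions on one side.

Our method descends from the communication arguments of Karchmer and Wigderson [10], the pointer chasing bound of Nisan and Wigderson [16], and the simulation theorem of Raz and McKenzie [17]. Time–space trade-offs for monotone circuits were studied by Beck [1]. De Rezende, Nordström and Vinyals [5] use a simulation theorem to obtain size–space trade-offs for proofs. We also use the entropy proof of the Kruskal–Katona theorem, in Lovász's form, due to Chao and Yu [4].

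### 2.2 Basic concepts

A nonempty set $X\subseteq V$ is a **subarena** if it induces an arena. Following [12], a player **fully wins** $X$ if the player wins the game restricted to $X$ from every position. A subarena $Y\subseteq X$ is a **$\sigma$-trap** of $X$ if Player $\sigma$ has no edge from $Y$ to $X\setminus Y$. A set **favours** Player 0 if it lies in $\Omega$, and favours Player 1 otherwise.

For $z\in X$, the **$\sigma$-attractor** of $z$ consists of the positions from which Player $\sigma$ can force a visit to $z$ in the game on $X$. Let $X_z^\sigma$ be its complement in $X$. This set is empty or a proper $\sigma$-trap of $X$. We use the following standard facts [13, 15, 18].

**Lemma 2.1.** *Let $X$ be a subarena.*

1. *Every position of $X$ is won by one of the players. The winning region of Player $\sigma$ is empty or is a $(1-\sigma)$-trap that Player $\sigma$ fully wins.*
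2. *If $Y$ is a $\sigma$-trap of $X$, then every position that Player $1-\sigma$ wins in $Y$ is won by that player in $X$. In particular, if Player $\sigma$ fully wins $X$, then Player $\sigma$ fully wins $Y$.*
3. *If $X$ favours Player $\sigma$, and Player $\sigma$ fully wins every nonempty $X_z^\sigma$, then Player $\sigma$ fully wins $X$.*

Removing sets from $\Omega$ can only harm Player 0. We study the algorithms that respect this fact.

**Definition 2.2.** An algorithm that decides Müller games by membership tests is **monotone** if the following holds. Suppose that any of its tests may be answered "no" regardless of the truth, possibly inconsistently. Then every position that it declares winning for Player 0 is still winning for her in the true game.

Every correct algorithm that tests each set at most once is monotone, because a run with false answers is a truthful run on some $\Omega'\subseteq\Omega$. This covers Algorithms 1 and 2 of [12].

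The McNaughton–Zielonka recursion is monotone as well. On a subarena $X$ reported to favour Player $\sigma$, it solves the games on the sets $X_z^\sigma$. If the opponent receives a nonempty region in one of them, the recursion awards the opponent the attractor of that region and solves the rest. Otherwise it awards $X$ to Player $\sigma$. By induction, the set awarded to Player 0 is always empty or a 1-trap that she fully wins. Only one case of this induction depends on the truth of a test, namely the use of Lemma 2.1(3) with $\sigma=0$, and there the answer was "yes".

We prove the lower bound in a more general model, which is nonuniform and nondeterministic.

**Definition 2.3.** A **monotone program** over a set $U$ is a directed multigraph with a start node and an accepting node. Each edge is unlabelled or is labelled by an element of $U$. For $F\subseteq U$, an **$F$-path** is a path whose labels all lie in $F$. The program **accepts** $F$ if there is an $F$-path from the start node to the accepting node. It has **space** $S$, a positive integer, if it has at most $2^S$ nodes. It has **time** $T$ if every accepted $F$ has an accepting path with at most $T$ edges.

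A program over $2^V$ **decides an arena** $\mathcal A$ if it accepts exactly those $\Omega$ for which Player 0 fully wins $(\mathcal A,\Omega)$.

Fix an arena and a monotone algorithm that runs in time $T$ and whose configurations have $S$ bits. Take as nodes the configurations that occur in truthful runs, and merge those that announce a full win for Player 0. Label each "yes" transition by the tested set, and leave all other transitions unlabelled. By Definition 2.2, this program decides the arena. Hence lower bounds for monotone programs apply to monotone algorithms.

## 3 Our contribution

- **The lower bound.** For every large $n$ we give one arena $\mathcal K_n$ with $n$ positions and the following property. For $\log^2 n\le k\le n/2$, every monotone program that decides $\mathcal K_n$ in space $\binom nk$ needs time $(cn/k)^n$ (Theorem 5.7).

- **Its sharpness.** In the same range, a simple deterministic monotone algorithm decides all Müller games in space $\binom nk$ and time $(Cn/k)^n$ (Theorem 6.3). Thus only the constant $c$ can be improved.

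- **Consequences for the known methods.** Among monotone algorithms, exponential time requires exponential space, and the running time $O(3^n n)$ of [12] requires more than $1.08^n$ bits. In polynomial space, the classical recursion is optimal among monotone algorithms up to a factor $n^{o(n)}$ (Section 7).

The table collects these bounds for large $n$.

| Working space | Upper bound on time | Our lower bound for monotone algorithms |
|---|---|---|
| polynomial | $O(n!\,n\lvert E\rvert)$ [13] | $n^{n-o(n)}$ |
| $\binom nk$, for $\log^2 n\le k\le n/2$ | $(Cn/k)^n$ (Theorem 6.3) | $(cn/k)^n$ |
| $1.08^n$ | $2^{O(n)}$ (Theorem 6.3) | $3.4^n$ |

Some restriction on the algorithms is to be expected. When $\Omega$ is a table of $2^n$ bits, the problem is in P. The same lower bound for all deterministic algorithms would therefore separate logarithmic space from P.

The proof simulates a finite game with many rounds. A simulation in the style of [17] loses a factor polynomial in the space $S$ in every round, which is too much for the sharp bound. We use the Kruskal–Katona theorem to show that uncertainty left over from one round largely survives into later rounds. As a result, the factor polynomial in $S$ is lost only once.

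## 4 Row games inside Müller games

From now on $n$ is sufficiently large. Put $m=\lfloor (n-n/\log n)/2\rfloor$. In the arena $\mathcal K_n$, the set $V_0$ is the disjoint union of two **rows** $R_0,R_1$ of size $m$. The set $V_1$ consists of the other $n-2m\ge n/\log n$ positions. All edges between $V_0$ and $V_1$ are present, in both directions.

The subarenas are the sets $Z\cup Y$ with $\emptyset\ne Z\subseteq V_0$ and $\emptyset\ne Y\subseteq V_1$. The 0-traps of $Z\cup Y$ are the subarenas $Z'\cup Y$ with $Z'\subseteq Z$. Its 1-traps are the subarenas $Z\cup Y'$ with $Y'\subseteq Y$.

**Lemma 4.1.** *Player 0 fully wins the subarena $Z\cup Y$ in each of the following cases.*

1. *She fully wins $Z\cup Y'$ for some nonempty $Y'\subseteq Y$.*
2. *For every nonempty $Z'\subseteq Z$, the set $Z'\cup Y$ favours her or is fully won by her.*

*The same holds for Player 1 with the roles of $Z$ and $Y$ exchanged.*

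*Proof.* In case 1 the token is in $Z$ after at most one move, and she then follows her strategy for $Z\cup Y'$. In case 2, induction on $|Z'|$ and Lemma 2.1(3) show that she fully wins every $Z'\cup Y$. ∎

Fix an alphabet $\Gamma$ of $n^5$ letters, an integer $j\ge1$, and an even integer $r\ge2$, with
$$rj<2m,\qquad r\le \frac{n}{12\log^2 n}.\tag{1}$$

**Definition 4.2.** The **row game** lasts $r$ rounds. In round $t$, Player 0 names a letter of $\Gamma$, and then Player 1 deletes $j$ of the remaining elements of $R_{t\bmod 2}$. A set $Z\subseteq V_0$ **fits** a word $v\in\Gamma^t$ if
$$|Z\cap R_0|=m-\lfloor t/2\rfloor j,\qquad |Z\cap R_1|=m-\lceil t/2\rceil j .$$
A **record** is a pair $(v,Z)$ such that $1\le|v|\le r$ and $Z$ fits $v$. Each round produces a record, consisting of the word named so far and the set that remains. Given a set $F$ of records, Player 0 wins if some round produces a record in $F$.

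The number of moves available to Player 1 in round $t$ is
$$w_t=\binom{m-(\lceil t/2\rceil-1)j}{j}.$$
Note that $w_1\ge\dots\ge w_r$.

We now encode words by subsets of $V_1$. For each round, reserve $\lceil5\log n\rceil$ pairs of positions in $V_1$. By (1), all these pairs can be chosen disjoint. The binary code of a letter selects one position from each pair of a round. Let $Y_v$ be $V_1$ without the positions selected by the letters of $v$ in their respective rounds. Then $Y_\varepsilon=V_1$, every $Y_v$ is nonempty, and $Y_u\subseteq Y_v$ holds exactly when $v$ is a prefix of $u$. Define
$$\Omega_F=\{\,Z\cup Y_v:\ Z\subseteq V_0,\ |v|\le r,\ \text{and either $Z$ does not fit $v$ or }(v,Z)\in F\,\}.$$

**Lemma 4.3.** *The winner of the row game with the set $F$ fully wins $(\mathcal K_n,\Omega_F)$.*

*Proof.* Let $Z$ fit $v$. The replies of Player 1 to a further letter $a$ are exactly the subsets of $Z$ that fit $va$. Say that Player 0 wins from $(v,Z)$ if $(v,Z)\in F$ or she can force a later record into $F$. Otherwise Player 1 wins from $(v,Z)$. We show, by downward induction on $|v|$, that the winner from $(v,Z)$ fully wins $Z\cup Y_v$. The case $(\varepsilon,V_0)$ is the lemma.

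*Case 1: $(v,Z)\in F$.* No proper subset of $Z$ fits $v$. Hence $Z'\cup Y_v\in\Omega_F$ for all $Z'\subseteq Z$, and Lemma 4.1(2) applies.

*Case 2: Player 0 has a winning letter $a$.* Let $Z'\subseteq Z$ be nonempty. If $Z'$ fits $va$, she fully wins $Z'\cup Y_{va}$ by induction. If not, this set lies in $\Omega_F$. By Lemma 4.1 she fully wins $Z\cup Y_{va}$, and hence $Z\cup Y_v$.

*Case 3: Player 1 wins from $(v,Z)$.* Then $Z\cup Y_v\notin\Omega_F$. Suppose that $Y'\subseteq Y_v$ and $Z\cup Y'\in\Omega_F$. Then $Y'=Y_u$ for a word $u$ that has a prefix of the form $va$. Let $Z'$ be his winning reply to $a$. By induction he fully wins $Z'\cup Y_{va}$, and hence its 1-trap $Z'\cup Y'$. By Lemma 4.1(1) he fully wins $Z\cup Y'$. Now Lemma 4.1(2) shows that he fully wins $Z\cup Y_v$. ∎

Membership of a given set in $\Omega_F$ is either independent of $F$ or equivalent to membership of one record in $F$. By deleting edges, erasing labels and renaming labels, we obtain the following.

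**Corollary 4.4.** *A monotone program that decides $\mathcal K_n$ yields a monotone program over the set of records, with the same time and space, that accepts $F$ exactly when Player 0 wins the row game with $F$.*

## 5 The lower bound

Fix a program as in Corollary 4.4, with space $S$ and time $T$. Assume that
$$w_r\ge n^{70}S,\tag{2}$$
and put $d=n^{50}S$. For a nonempty word $v$, let $v^-$ be $v$ without its last letter.

### 5.1 Plans and tables

A **plan** is a strategy of Player 1 in the row game. We write it as $\pi=(X_v)_{|v|\le r}$, where $X_v$ is what remains of the row $R_{|v|\bmod2}$ after his reply to $v$. Thus $X_\varepsilon=R_0$. For letters $a,b$, the set $X_a$ is $R_1$ with $j$ elements deleted, and $X_{vab}$ is $X_v$ with $j$ elements deleted.

Let $F^\pi$ consist of all records except those of the form $(v,X_{v^-}\cup X_v)$. Player 1 wins with $F^\pi$ by following $\pi$, so the program rejects $F^\pi$.

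A **cell** is a pair $(v,X)$ such that $1\le|v|\le r$ and $X$ is a possible value of $X_v$. A plan **uses** the cells $(v,X_v)$. A **table** $\tau$ assigns to every cell a value in $\Gamma\cup\{\bot\}$.

Fix a letter $a_0$. Write a record as $(ua,X\cup X')$, where $X$ lies in $R_{|u|\bmod 2}$ and $X'$ lies in the other row. This record belongs to $F_\tau$ if both of the following hold:

- either $u=\varepsilon$ and $a=a_0$, or $u\ne\varepsilon$ and $\tau(u,X)=a$;
- either $|ua|=r$, or $\tau(ua,X')=\bot$.

Player 0 wins with $F_\tau$. She opens with $a_0$ and then names the value of the current cell, until this value is $\bot$ or round $r$ is complete. The record at that moment lies in $F_\tau$, because a round does not change the row shortened in the previous round. So the program accepts $F_\tau$.

For a nonempty set $\Pi$ of plans we use three quantities.

- The **density** of $\Pi$ is the fraction of all plans that lie in $\Pi$.
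- The **weight** of a cell is the fraction of plans in $\Pi$ that use it. A cell is **heavy** if its weight is at least $1/d$.
- The **concentration** $\theta(\Pi,v)$ is the largest probability of a single value of the pair $(X_{v^-},X_v)$, for a uniform plan in $\Pi$.

Keeping a fraction $q$ of $\Pi$ multiplies weights and concentrations by at most $1/q$.

In a **random table**, the cells receive their values independently. Each letter has probability $n^{-11}$, and $\bot$ has the remaining probability $1-n^{-6}$. We shall work with a set $\mathcal T$ of tables that agree on a set $K$ of **fixed** cells. The other cells are **free**. The **density** of $\mathcal T$ is the probability that a random table lies in $\mathcal T$, given that it has the agreed values on $K$. To **fix** further cells is to choose their values, restrict $\mathcal T$ accordingly, and add the cells to $K$.

The following bounds will hold at all times:
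$$\text{density of }\Pi\ \ge 2^{1-n^2},\qquad \text{density of }\mathcal T\ \ge 2^{-n^2S},\qquad |K|\le n^4d.\tag{3}$$

### 5.2 Three estimates

**Lemma 5.1.** *Under (3), there are at most $n^2d$ heavy cells, and their total weight is at most $n^2$.*

*Proof.* Let $D$ be a set of at most $w_r/2$ cells, and let $D_v$ consist of its cells with word $v$. Let $N$ be the number of cells of $D$ that a plan uses. Generate a uniform plan in order of increasing $|v|$. Given the earlier choices, $X_v$ is uniform on at least $w_r$ values. Hence
$$\mathbb E\,2^N\le\prod_v(1+|D_v|/w_r)\le e^{1/2}<2.$$
The mean of $2^N$ on $\Pi$ is therefore at most $2^{n^2}$. By Jensen's inequality, the mean of $N$ on $\Pi$ is at most $n^2$. This mean is the total weight of $D$.

Since $n^2d+1\le w_r/2$, there cannot be $n^2d+1$ heavy cells. So we may take for $D$ the set of all heavy cells. ∎

**Lemma 5.2.** *Assume (3). Let $\Delta\subseteq\Gamma$, and let $D$ be a set of free cells carrying numbers $\lambda_e\ge0$ with $\sum_{e\in D}\lambda_e^2\le n^{-30}/S$. The cells of $D$ can be fixed so that the density of $\mathcal T$ is at most halved and*
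$$\Big|\sum_{e\in D\text{ with value in }\Delta}\lambda_e\ -\ n^{-11}|\Delta|\sum_{e\in D}\lambda_e\Big|\le n^{-13}.$$

*Proof.* Let $\delta$ be the density of $\mathcal T$. By Hoeffding's inequality, random values on $D$ violate the displayed bound with probability at most $2\exp(-2n^4S)\le\delta/2$. The average density of $\mathcal T$ after fixing random values is $\delta$. Hence some choice that satisfies the bound leaves density at least $\delta/2$. ∎

The third estimate says that a random set of small entropy is nearly determined by what remains after a random deletion. It is an entropy form of the Kruskal–Katona theorem. The inequality $s_i\ge s_{i+1}+1$ below and its proof are due to Chao and Yu [4]. We write $H$ for Shannon entropy.

**Lemma 5.3.** *Let $q\ge j$, and let $X$ be a random $q$-element subset of a finite set with $H(X)\le\log\binom{q+j}{j}$. Obtain $X'$ by deleting a uniformly random $j$-element subset of $X$. Then $H(X\mid X')\le2j$.*

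*Proof.* List $X$ in uniformly random order as $e_1,\dots,e_q$, and take $X'=\{e_1,\dots,e_{q-j}\}$. Put $s_i=2^{H(e_i\mid e_{<i})}$.

Let $i<q$ and $\rho=s_{i+1}/(s_{i+1}+1)$. Using an independent coin, let $f=e_{i+1}$ with probability $\rho$, and $f=e_i$ otherwise. By symmetry, $(e_{<i},f)$ and $(e_{<i},e_i)$ have the same distribution. The coin is determined by $f$ and $e_i$, so
$$\log s_i=H(f\mid e_{<i})\ge H(f\mid e_{\le i})=\rho\log\tfrac1\rho+(1-\rho)\log\tfrac1{1-\rho}+\rho\log s_{i+1}=\log(s_{i+1}+1).$$
Thus the numbers $y_i=s_i-(q-i+1)$ satisfy $y_1\ge\dots\ge y_q\ge0$.

By continuity there is $y\in[y_q,y_{q-j+1}]$ with $\prod_{i>q-j}s_i=\prod_{l=1}^j(l+y)$. Since $y_i\ge y$ for $i\le q-j$,
$$\prod_{l=1}^q(l+y)\le\prod_{i=1}^q s_i=q!\,2^{H(X)}\le\prod_{l=1}^q(l+j).$$
Hence $y\le j$. Given $X$ and $X'$, the orders on $X'$ and on $X\setminus X'$ are uniform and independent. Therefore
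$$2^{H(X\mid X')}=\frac1{j!}\prod_{i>q-j}s_i\le\binom{2j}{j}\le4^j .\qquad∎$$

### 5.3 The adversary

The next lemma moves the argument forward by one round of the row game.

**Lemma 5.4.** *Assume (3), and let $v$ be a word of length $t$ with $1\le t<r$. Suppose that $X_{v^-}$ takes at most $d$ values on $\Pi$. Suppose also that the cells $(v,X)$ of positive weight are free and have weight at most $4n^3/d$. Then we can fix these cells, at most halving the density of $\mathcal T$, and find a letter $a$ and a set $\Pi'\subseteq\Pi$ with $|\Pi'|\ge n^{-13}|\Pi|$ such that:*

1. *for every plan in $\Pi'$, the cell $(v,X_v)$ has value $a$ and the cell $(va,X_{va})$ is free;*
2. *no cell with word $va$ is heavy for $\Pi'$;*
3. $\theta(\Pi',va)\le 4^{j+1}n^{13}\,\theta(\Pi,v)/w_{t+1}$.

*Proof.* Write $w=w_{t+1}$ and $\theta=\theta(\Pi,v)$. Let $\mu_a$ be the distribution of $(X_{v^-},X_v,X_{va})$ for a uniform plan in $\Pi$. Let $\nu$ be the distribution of the triple $(A,B,A')$ in which $(A,B)$ is distributed as $(X_{v^-},X_v)$ on $\Pi$, and $A'$ is obtained from $A$ by deleting $j$ uniformly random elements.

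*Choosing the letter.* The uniform distribution on $\Pi$ has relative entropy at most $n^2$ with respect to the uniform distribution on all plans. Under the latter, the sets $X_{va}$, $a\in\Gamma$, are independent and uniform given $(X_{v^-},X_v)$. By the chain rule and subadditivity of entropy, we have on $\Pi$
$$\sum_{a\in\Gamma}\big(\log w-H(X_{va}\mid X_{v^-},X_v)\big)\le n^2 .$$
The term for $a$ is the relative entropy of $\mu_a$ with respect to $\nu$. Choose $a$ for which it is at most $n^{-3}$, and write $\mu=\mu_a$. By Pinsker's inequality, $\mu$ and $\nu$ have total variation distance at most $n^{-3/2}$.

*Good triples.* Call a triple $(A,B,A')$ in the support of $\nu$ **good** if
$$\nu(A\mid B,A')\ge2^{-2j-1},\qquad (va,A')\notin K,\qquad \mu(A,B,A')\le2\nu(A,B,A').$$
The set $A$ takes at most $d\le w=\binom{|A|}{j}$ values, so Lemma 5.3 applies. Under $\nu$ it gives $H(A\mid B,A')\le H(A\mid A')\le2j$. By Markov's inequality for $-\log\nu(A\mid B,A')$, the first condition holds with $\nu$-probability at least $1/(2j+1)\ge1/n$.

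Every value of $A'$ has $\nu$-probability at most $1/w$. So the second condition fails with $\nu$-probability at most $|K|/w\le n^{-16}$. The third fails with $\mu$-probability at most twice the total variation distance. Altogether,
$$\mu(\text{good})\ge n^{-1}-n^{-16}-3n^{-3/2}\ge\frac1{2n}.$$

*Fixing the cells.* For each cell $e=(v,B)$ of positive weight, let $\lambda_e$ be the $\mu$-probability of the good triples with middle entry $B$. Then $\sum\lambda_e\ge1/(2n)$ and $\sum\lambda_e^2\le4n^3/d$. Fix these cells by Lemma 5.2 with $\Delta=\{a\}$. Let $\Pi'$ consist of the plans in $\Pi$ whose triple is good and whose cell $(v,X_v)$ received the value $a$. Then
$$|\Pi'|/|\Pi|\ge\tfrac12n^{-12}-n^{-13}\ge n^{-13},$$
and statement 1 holds.

On $\Pi'$ only good triples occur, each with probability at most $2n^{13}$ times its $\nu$-probability. So every cell with word $va$ has weight at most $2n^{13}/w<1/d$, which is statement 2. Finally, a good triple satisfies
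$$\nu(B,A')=\frac{\nu(A,B,A')}{\nu(A\mid B,A')}\le\frac{2^{2j+1}\theta}{w}.$$
Multiplying by $2n^{13}$ gives statement 3. ∎

The adversary maintains nonempty sets $\Pi$ and $\mathcal T$, the set $K$, two nodes $\alpha,\beta$ of the program, an integer $\ell\ge0$, and a word $v$ with $1\le |v|\le r$, called the **head**. Between iterations the following invariants hold.

- **(I1)** For every $\tau\in\mathcal T$ there is an $F_\tau$-path from $\alpha$ to $\beta$ with at most $2^\ell$ edges. For no $\pi\in\Pi$ is there an $F^\pi$-path from $\alpha$ to $\beta$.
- **(I2)** Let $(u,X)$ be a cell of positive weight. If $u$ is a proper prefix of $v$, the cell is fixed and its value is the letter that follows $u$ in $v$. If $u=v$, the cell is free. For every other $u$, the cell is free or has value $\bot$.
- **(I3)** Every free cell has weight at most $2/d$.
- **(I4)** The head begins with $a_0$, and $X_{v^-}$ takes at most $d$ values on $\Pi$.

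**Lemma 5.5.** *The invariants imply $\ell\ge1$.*

*Proof.* Suppose that $\ell=0$, and take $\tau\in\mathcal T$. By (I1), some edge from $\alpha$ to $\beta$ has a label $(ua,X\cup X')$ that lies in $F_\tau$ and in no $F^\pi$ with $\pi\in\Pi$. So every plan in $\Pi$ has $X_u=X$ and $X_{ua}=X'$. By (I3), the cell $(ua,X')$ is fixed, and so is $(u,X)$ if $u\ne\varepsilon$.

If $u=\varepsilon$, then $a=a_0$. Otherwise $\tau(u,X)=a$. In both cases $ua$ is a prefix of the head, by (I4) or (I2). Since the cell $(ua,X')$ is fixed, $ua$ is a proper prefix. Thus $|ua|<r$ and $\tau(ua,X')\ne\bot$. This contradicts the definition of $F_\tau$. ∎

**Lemma 5.6.** *Under (1) and (2),*
$$T\ \ge\ \frac1{n^{100}S^2}\prod_{t=1}^r\frac{w_t}{n^{17}4^j}.$$

*Proof.* Since $\prod_t w_t\le m^{rj}\le n^n$, we may assume that $T\le n^n$. Put $L=\lceil\log T\rceil\le n\log n+1$.

Initially $\Pi$ contains all plans, $\mathcal T$ contains all tables, and $K$ is empty. Let $\alpha$ be the start node, $\beta$ the accepting node, $\ell=L$ and $v=a_0$. The invariants hold, and $\theta(\Pi,v)=1/w_1$. The adversary repeats three steps.

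*Step 1: halve the path.* By Lemma 5.5, $\ell\ge1$. For each $\tau\in\mathcal T$, choose a node that splits its path into two parts with at most $2^{\ell-1}$ edges each. Keep the tables with the most probable choice $\gamma$. This multiplies the density of $\mathcal T$ by at least $2^{-S}$.

Each $\pi\in\Pi$ has no $F^\pi$-path from $\alpha$ to $\gamma$, or none from $\gamma$ to $\beta$. Keep at least half of $\Pi$, all satisfying the same alternative. Replace $(\alpha,\beta)$ by the corresponding pair of nodes and decrease $\ell$ by one. Now (I1) holds again, and free cells have weight at most $4/d$.

*Step 2: inspect the head.* Let $D$ be the set of heavy cells with word $v$. Every plan uses exactly one cell with this word, so $|D|\le d$.

- If $D$ has total weight less than $n^{-3}$, discard the plans that use a cell of $D$.
- Otherwise keep only the plans that use a cell of $D$. Now $X_v$ takes at most $d$ values, and free cells have weight at most $4n^3/d$. If $|v|=r$, **stop**. If $|v|<r$, **advance**: apply Lemma 5.4 and replace $(\Pi,v)$ by $(\Pi',va)$.

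Unless the adversary stops, (I2) and (I4) hold after this step, and every free cell has weight at most $4n^{16}/d$. The cells whose word is the current head have weight at most $1/(d(1-n^{-3}))$.

*Step 3: fix the other heavy cells.* Consider the free heavy cells whose word is not the head, and let $\lambda_e$ be their weights. By Lemma 5.1, $\sum\lambda_e\le n^2$. Hence $\sum\lambda_e^2\le4n^{18}/d\le n^{-30}/S$. Fix these cells by Lemma 5.2 with $\Delta=\Gamma$. Those that receive a letter have total weight at most $n^{-4}+n^{-13}\le n^{-3}$. Discard the plans that use one of them.

This preserves (I2). Every free cell now has weight at most $1/(d(1-n^{-3})^2)\le2/d$, so (I3) is restored. Invariants (I1) and (I4) are preserved whenever $\Pi$ and $\mathcal T$ shrink.

*The bounds (3).* There are at most $L$ iterations. The discards in the first case of Step 2 and in Step 3 together retain a fraction at least $(1-n^{-3})^{2L}\ge1/2$. The second case of Step 2 occurs at most $r$ times and retains a fraction at least $n^{-16}$ each time. So the density of $\Pi$ is always at least $2^{-L-1}n^{-16r}$. The density of $\mathcal T$ is always at least $2^{-(S+2)L}$, and $|K|\le L(n^2+1)d$. For large $n$ these bounds imply (3), which justifies each use of the lemmas in turn.

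*The count.* Every iteration decreases $\ell$, so by Lemma 5.5 the adversary must stop in Step 2. At that moment $|v|=r$, and each of $X_{v^-}$ and $X_v$ takes at most $d$ values. Hence $\theta(\Pi,v)\ge d^{-2}$.

On the other hand, the concentration at the head started at $1/w_1$. The halvings and the small discards multiplied it by at most $2^{L+1}\le4T$. The advance to length $t$, with the restriction preceding it, multiplied it by at most $4^{j+1}n^{16}/w_t$. The last restriction multiplied it by at most $n^3$. Therefore
$$d^{-2}\le\frac{4n^3T}{w_1}\prod_{t=2}^r\frac{4^{j+1}n^{16}}{w_t}\le T\prod_{t=1}^r\frac{n^{17}4^j}{w_t}.$$
Since $d=n^{50}S$, the lemma follows. ∎

### 5.4 The trade-off

It remains to choose $j$ and $r$.

**Theorem 5.7.** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and all integers $k$ with $\log^2n\le k\le n/2$. Every monotone program that decides $\mathcal K_n$ in space $\binom nk$ has time at least $(cn/k)^n$.*

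*Proof.* By taking $c$ small, we may assume that $n/k$ exceeds any given constant. Put
$$j=20k,\qquad g=\lfloor m/j\rfloor,\qquad b=\lceil\sqrt g\,\rceil,\qquad r=2(g-b).$$
Then $g\ge n/(50k)$, so $g$ is large, and (1) holds.

Before its $i$-th deletion, a row has at least $(g-i+1)j$ elements. Hence $w_{2i-1}=w_{2i}\ge(g-i+1)^j$, and in particular $w_r\ge g^{10k}$. For $S=\binom nk$ we have $S\le(en/k)^k\le g^{2k}$. Also $g^{8k}\ge n^{70}$, because $k\ge\log^2 n$. So (2) holds.

Using $g!\ge(g/e)^g$ and $b!\le2^g$, we get
$$\prod_{t=1}^r w_t\ge(g!/b!)^{2j}\ge\Big(\frac g{2e}\Big)^{2gj}.$$
Here $n-n/\log n-2-2j\le2gj\le n$. Moreover $g^{n/\log n+2}\le n^22^n$ and $g^{2j}\le2^{2gj}\le2^n$. Thus $\prod_t w_t\ge g^n2^{-O(n)}$.

Finally, $n^{100}S^2(n^{17}4^j)^r=2^{O(n)}$, by (1) and $S\le2^n$. All implied constants are absolute. Corollary 4.4 and Lemma 5.6 now give $T\ge g^n2^{-O(n)}\ge(cn/k)^n$. ∎

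## 6 A matching algorithm

To show that Theorem 5.7 is sharp, we interpolate between recursion and dynamic programming. Such interpolation is familiar from permutation problems [11]. The recurrence we use is a monotone form of the trichotomy lemma of [13]. For a subarena $X$ of an arbitrary arena, let $W(X)$ be the winning region of Player 0 in $X$. Put $W(\emptyset)=\emptyset$.

**Lemma 6.1.** *For a subarena $X$, we have $W(X)=X$ if and only if both of the following hold:*

1. *$W(X_z^0)=X_z^0$ for all $z\in X$;*
2. *$X\in\Omega$, or $W(X_z^1)\ne\emptyset$ for some $z\in X$.*

*If $W(X)\ne X$, then $W(X)=\bigcup_{z\in X}W(X_z^1)$.*

*Proof.* By Lemma 2.1(2), every $W(X_z^1)$ is contained in $W(X)$.

Suppose that both conditions hold. If $X\in\Omega$, apply Lemma 2.1(3). Otherwise there is a position $z\in W(X)$. Player 0 follows her winning strategy in $X_z^0$ as long as the token is there. If the token enters the 0-attractor of $z$, she forces it to $z$ and wins from there.

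Conversely, let $W(X)=X$. Condition 1 follows from Lemma 2.1(2). If condition 2 failed, Player 1 would fully win $X$ by Lemma 2.1(1) and (3).

Finally, let $z\in X\setminus W(X)$. If $W(X)$ is nonempty, it is a 1-trap that avoids $z$, so it avoids the 1-attractor of $z$. It is then a 1-trap of $X_z^1$ that Player 0 fully wins. Hence $W(X)\subseteq W(X_z^1)$. ∎

**Lemma 6.2.** *For $1\le h\le n$, a deterministic monotone algorithm decides Müller games in time $2^{O(n)}(n/h)^n$ and space $n^{O(1)}(en/h)^h$.*

*Proof.* To compute $W(X)$, tabulate $W(Y)$ for all subarenas $Y\subseteq X$ with $|Y|>|X|-h$. Do this in order of increasing size, using Lemma 6.1. Each entry needs at most $2n$ values $W(Y_z^\sigma)$. If such a set is nonempty and too small to be in the table, compute its value by a recursive call. A call discards its table when it returns.

Since $\sum_i\binom ni(h/n)^i\le e^h$, a table has at most $\sum_{i<h}\binom ni\le e^h(n/h)^{h-1}$ entries. So a call makes at most $2h(en/h)^h\le(2en/h)^h$ recursive calls. The recursion has depth at most $n/h$. Hence there are at most $(n+1)(2en/h)^n$ calls, each doing $2^{O(n)}$ work of its own, and at most $n$ tables are stored at once.

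The recurrence is monotone in the answer to the membership test and in the values for smaller sets. By induction, false "no" answers can only replace each $W(Y)$ by a subset. So the algorithm is monotone. ∎

**Theorem 6.3.** *There is a constant $C$ such that, for all sufficiently large $n$ and all integers $k$ with $\log^2n\le k\le n/2$, a deterministic monotone algorithm decides Müller games with $n$ positions in space $\binom nk$ and time $(Cn/k)^n$.*

*Proof.* Apply Lemma 6.2 with $h=\lfloor k/10\rfloor$. Since $10e\le(n/k)^5$, we have $(en/h)^h\le(10en/k)^{k/10}\le(n/k)^{0.6k}$. The polynomial factor in the space bound is at most $(n/k)^{0.4k}$ for large $n$, and $(n/k)^k\le\binom nk$. ∎

## 7 Applications

We first treat the two ends of the trade-off.

**Corollary 7.1.** *Consider monotone algorithms that decide Müller games.*

1. *In polynomial space, they need time $n^{n-o(n)}$.*
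2. *For every $A>1$ there is $\delta>0$ such that time $A^n$ requires space at least $2^{\delta n}$ for all large $n$.*

*Proof.* For part 1, apply Theorem 5.7 with $k=\lceil\log^2n\rceil$. For part 2, assume $c\le1$ and take $k=\lfloor cn/(2A)\rfloor$. In both cases use $\binom nk\ge2^k$. ∎

Lemma 5.6 also gives an explicit bound at the running time of [12].

**Theorem 7.2.** *Every monotone program that decides $\mathcal K_n$ in space $S\le1.08^n$ and time $T$ satisfies $TS^2\ge4^{n-o(n)}$. In particular, $T\ge3.4^n$ for all large $n$.*

*Proof.* Take $j=\lfloor m/16\rfloor=n/32-o(n)$ and $r=24$. Then (1) holds, and
$$w_r\ge\binom{5j}{j}=(5^5/4^4)^j\,2^{-o(n)}.$$
Since $5^5/4^4>12.2$ and $1.08^{32}<11.8$, condition (2) holds for large $n$. By Stirling's formula,
$$\prod_{t=1}^{24}w_t\ge\left(\frac{(16j)!}{j!^{12}\,(4j)!}\right)^2=4^{56j-o(n)}.$$
Lemma 5.6 gives $TS^2\ge4^{56j-24j-o(n)}=4^{n-o(n)}$. Finally, $4/1.08^2>3.42$. ∎

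The trade-off extends to two other classes treated in [12]. In a *McNaughton game*, the winner is determined by the recurring positions inside a designated set. In a *coloured Müller game*, the winner is determined by the colours of the recurring positions.

**Corollary 7.3.** *Theorems 5.7, 6.3 and 7.2 also hold for McNaughton games and coloured Müller games with $n$ positions, when the winning condition is read through membership tests.*

*Proof.* Müller games are the special case in which all positions are designated, or all positions have distinct colours. This gives the lower bounds. For the upper bound, the algorithm of Lemma 6.2 tests the designated part, or the set of colours, of each subarena. ∎

## 8 Conclusion

For monotone algorithms, the exponential table of [12] cannot be replaced by a subexponential one without losing exponential running time. With $\binom nk$ bits, where $\log^2n\le k\le n/2$, the optimal time is $(n/k)^n$ up to a factor $2^{O(n)}$.

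Several questions remain. In polynomial space, our lower bound is about $(n/\log^2n)^n$, and we do not know whether deterministic monotone algorithms need time $n!/2^{O(n)}$. The least space in which a monotone algorithm reaches time $O(3^n n)$ lies between $1.08^n$ and $2^n n^{O(1)}$, and its exact base is open. Finally, our construction uses general Müller conditions, so it gives no lower bound for the Rabin, Streett and KL games of [12].
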